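\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathbb{X}}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\st}{st}

\title{Explicit and Linear-Time Solution of Tropical Optimization Problems of Bounded Rank with Application to Robust Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimization of $(\bm{A}\bm{x})^{-}\bm{B}\bm{x}$ over an idempotent semifield, with or without two-sided linear constraints. Krivulin solved the unconstrained problem explicitly when $\bm{B}$ has rank one. For a matrix of any tropical rank $k$, we give the minimum and all solutions by formulae that involve only $k$ rows at a time, and so have polynomial size for fixed $k$. For every $\bm{B}$, the number $k$ is best possible. We then show that the problem is solved in expected linear time whenever either of the two matrices has bounded tropical rank. The results yield a complete solution of a just-in-time scheduling problem with interval time lags, which has rank at most two. A numerical example is included.
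\\

\textbf{Key-Words:} idempotent semifield, tropical optimization, tropical rank, Helly number, span seminorm, robust scheduling.
\\

\textbf{MSC (2020):} 90C24, 15A80, 52A35, 68W20, 90B35
\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which addition is idempotent. Precedence relations in scheduling become linear in these systems, and a number of nonsmooth optimization problems can then be solved by a formula.

One such problem is to minimize the span seminorm of the completion times in a project. It was examined by Butkovi\v{c} and Tam \cite{BT} and extended by Krivulin \cite{K13}. The main theorem of \cite{K13} states that, under regularity assumptions,
\begin{equation}
\min_{\bm{x}}\ \bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}
=
(\bm{A}(\bm{q}^{-}\bm{B})^{-})^{-}\bm{p},
\label{E-source}
\end{equation}
and that the multiples of $(\bm{q}^{-}\bm{B})^{-}$ are minimizers. For $m\times n$ matrices, this solution takes $O(mn)$ operations. The objective function is $(\bm{A}\bm{x})^{-}(\bm{p}\bm{q}^{-}\bm{B})\bm{x}$, and the proof depends on the matrix $\bm{p}\bm{q}^{-}\bm{B}$ having rank one.

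Later work follows two lines. The first describes all solutions. This is done for the rank-one problem in \cite{K17}, and for two-sided inequalities in \cite{K20}, by keeping one entry in every row of a matrix, which leads to as many as $n^{m}$ cases. Systems of two inequalities are solved explicitly in \cite{SW}. The second line reduces two-sided inequalities and related optimization problems to mean payoff games \cite{AGG,GKS,PSW}. According to recent preprints, these games can be solved in strongly polynomial time. Comin \cite{Comin}, building on work of OpenAI and of Hajiaghayi and Mittal, obtains the bound $O(N^{58.70})$ for games with $N$ vertices and integer weights. Neither line carries the short formula or the linear cost of \eqref{E-source} over to matrices of higher rank.

In this paper, we extend both to every fixed rank. We minimize $(\bm{A}\bm{x})^{-}\bm{B}\bm{x}$, allow some of the rows to act as two-sided constraints, and prove the following.
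\begin{enumerate}
\item If $\bm{B}$ has tropical rank $k$, then the minimum and all minimizers are given by formulae with at most $\binom{m}{k}n^{k}$ terms (Theorem~\ref{T-main}). The case $k=1$ contains \eqref{E-source}.
\item For each $\bm{B}$, the sets of rows that the formula has to cover are exactly the tropically independent ones (Theorem~\ref{T-sharp}).
\item If either $\bm{A}$ or $\bm{B}$ has tropical rank at most a fixed $k$, then the minimum and a minimizer are found in $O(mn)$ expected operations, whatever the other matrix is (Theorem~\ref{T-time}).
\end{enumerate}
A bound on the tropical rank is much weaker than a bound on the number of summands of the form \eqref{E-source}. The matrix behind our application has tropical rank two, but is not a sum of fewer than $\log_{2}n$ matrices of rank one. When both ranks are unrestricted, we claim no improvement on the game algorithms.

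The key step is a Helly-type lemma in which the tropical rank of one matrix takes the place of the dimension. It adapts the usual derivation of Helly's theorem from Radon's, given for max-plus convexity in \cite{GM}, and uses the theorem on tropical dependence from \cite{DSS,IR,AGG}. The choice of one entry per row is the sparsification of \cite{K17,K20}, or equivalently a positional strategy. The algorithm uses the sampling method of Clarkson \cite{Clarkson}. Games were treated as abstract linear programs by Halman \cite{Halman}, and symbolic perturbation was applied to tropical linear programs in \cite{ABGJ}.

Section~\ref{S-ME} describes a scheduling problem that motivates the study, and Section~\ref{S-PR} collects notation and known facts. The main results are proved in Section~\ref{S-OP}. Section~\ref{S-OSP} applies them to the scheduling problem.

\section{Motivating Example}\label{S-ME}

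In the model of \cite{K13}, a project has $n\geq2$ activities with initiation times $x_{i}$ and completion times $y_{i}$. These are related through start-finish lags $c_{ij}$ and start-start lags $d_{ij}$ by
$$
y_{i}=\max_{1\leq j\leq n}(c_{ij}+x_{j}),
\qquad
\max_{1\leq j\leq n}(d_{ij}+x_{j})\leq x_{i},
$$
where an absent lag equals $-\infty$. A just-in-time schedule minimizes the span $\max_{i}y_{i}-\min_{i}y_{i}$.

Suppose now that the initiation times have to be fixed before the matrix $\bm{C}=(c_{ij})$ is known. There are $s$ scenarios, and in scenario $t$ we know only entrywise bounds $\bm{L}_{t}\leq\bm{C}\leq\bm{U}_{t}$. To guard against the worst case, we have to
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\max_{1\leq t\leq s}\ \max_{\bm{L}_{t}\leq\bm{C}\leq\bm{U}_{t}}
\Bigl(\max_{1\leq i\leq n}y_{i}-\min_{1\leq i\leq n}y_{i}\Bigr),
\\
&\text{subject to}
&&\max_{1\leq j\leq n}(d_{ij}+x_{j})\leq x_{i},
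\quad i=1,\ldots,n.
\end{aligned}
\label{P-robust}
\end{equation}

Formula \eqref{E-source} covers the case $s=1$, $\bm{L}_{1}=\bm{U}_{1}$. We will see that the general problem has rank at most $2s$, for any number of activities.

\section{Preliminary Results}\label{S-PR}

\subsection{Idempotent Semifield}

Let $\langle\X,\zero,\one,\oplus,\otimes\rangle$ be a totally ordered idempotent semifield. Its nonzero elements form an ordered abelian group under $\otimes$, the zero $\zero$ is the least element, and $\oplus$ is the maximum. The sign $\otimes$ is omitted. The main example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$. The symbol $\top$ denotes an extra element above all of $\X$. An empty sum equals $\zero$, and an empty minimum equals $\top$.

We assume that the group is nontrivial and that all roots $x^{1/r}$ exist. Every totally ordered idempotent semifield embeds in one of this kind. The first-order theory of nontrivial divisible ordered abelian groups is complete \cite[Section~3.1]{Marker}. The two results that we quote from \cite{AGG} are proved there for $\mathbb{R}_{\max,+}$. In the form used here they are first-order statements for each size of the matrices, and hence hold over $\X$.

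\subsection{Matrix Algebra and Tropical Rank}

We write $[m]=\{1,\ldots,m\}$. A matrix $\bm{A}=(a_{ij})\in\X^{m\times n}$ has rows $\bm{A}_{i}$ and columns $\bm{a}_{j}$, and $\bm{A}_{I}$ consists of the rows indexed by $I\subseteq[m]$. A matrix without zero rows is row regular, and a vector without zero components is regular. The vector with all components $\one$ is denoted by $\bm{1}$. The conjugate transpose $\bm{A}^{-}$ of a matrix or vector is obtained by transposing it and inverting its nonzero entries.

A square matrix $\bm{M}$ is \emph{nonsingular} if the greatest of the products $\bigotimes_{i}m_{i\pi(i)}$ is nonzero and is attained by only one permutation $\pi$. The \emph{tropical rank} $\rk\bm{B}$ is the largest order of a nonsingular submatrix of $\bm{B}$ \cite{DSS}. It is unchanged by transposition and by multiplication of rows by nonzero scalars. A set $I$ of rows, possibly empty, is \emph{independent} in $\bm{B}$ if $\rk\bm{B}_{I}=|I|$.

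\begin{lemma}\label{L-rank}
The following statements hold:
\begin{enumerate}
\item $\rk(\bm{B}\bm{X})\leq\rk\bm{B}$ for any matrices of compatible sizes.
\item If $\bm{Y}$ has columns $\bm{y}_{1},\ldots,\bm{y}_{r}$ and $\rk\bm{Y}<r$, then there are scalars with $c_{1}\oplus\cdots\oplus c_{r}=\one$ such that the sum $c_{1}\bm{y}_{1}\oplus\cdots\oplus c_{r}\bm{y}_{r}$ does not change when any one term is deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
Both facts are known. The second is \cite[Theorem~1.4]{AGG}, see also \cite{IR}; if $\bm{Y}$ has fewer than $r$ rows, we first append zero rows.

For the first, let $\bm{Y}=\bm{B}\bm{X}$ have a nonsingular submatrix whose maximizing permutation uses the entries $y_{i_{t}l_{t}}=b_{i_{t}j_{t}}x_{j_{t}l_{t}}$. For every permutation $\pi$ other than the identity,
$$
\bigotimes_{t}b_{i_{t}j_{t}}x_{j_{t}l_{t}}
>
\bigotimes_{t}y_{i_{\pi(t)}l_{t}}
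\geq
\bigotimes_{t}b_{i_{\pi(t)}j_{t}}x_{j_{t}l_{t}}.
$$
After cancelling the entries of $\bm{X}$, we see that the $j_{t}$ are distinct, and that the rows $i_{t}$ and columns $j_{t}$ form a nonsingular submatrix of $\bm{B}$.
\end{proof}

\subsection{Solution to Linear Inequalities}

For $\bm{M}\in\X^{n\times n}$, put $\Tr(\bm{M})=\tr\bm{M}\oplus\cdots\oplus\tr\bm{M}^{n}$. The condition $\Tr(\bm{M})\leq\one$ means that no closed walk in the weighted graph of $\bm{M}$ has weight above $\one$. Under this condition, $\bm{M}^{\ast}=\bm{M}^{0}\oplus\cdots\oplus\bm{M}^{n-1}$ satisfies $\bm{M}^{\ast}\bm{M}\leq\bm{M}^{\ast}$.

\begin{lemma}\label{L-star}
The inequality $\bm{M}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{M})\leq\one$. In that case its regular solutions are the vectors $\bm{M}^{\ast}\bm{v}$ with $\bm{v}$ regular, and its greatest solution below a regular vector $\bm{u}$ is $(\bm{u}^{-}\bm{M}^{\ast})^{-}$.
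\end{lemma}
\begin{proof}
All but the last claim is \cite[Lemma~1]{K13}. The vector $\bm{h}=(\bm{u}^{-}\bm{M}^{\ast})^{-}$ is the greatest one with $\bm{M}^{\ast}\bm{h}\leq\bm{u}$. A solution $\bm{x}\leq\bm{u}$ has $\bm{M}^{\ast}\bm{x}=\bm{x}$, and so $\bm{x}\leq\bm{h}$. Finally, $\bm{h}\leq\bm{u}$, and $\bm{M}^{\ast}\bm{M}\bm{h}\leq\bm{u}$ gives $\bm{M}\bm{h}\leq\bm{h}$.
\end{proof}

Now take any $\bm{A},\bm{B}\in\X^{m\times n}$ and a regular $\bm{u}$, and consider the system
\begin{equation}
\bm{B}\bm{x}\leq\bm{A}\bm{x},
\qquad
\bm{x}\leq\bm{u}.
\label{I-two}
\end{equation}
Its solutions are closed under addition and under multiplication by scalars $c\leq\one$. Moreover, it has a greatest solution, which need not be regular. Indeed, once we fix the term that gives the maximum in each row of $\bm{A}\bm{x}$, we are left with inequalities $x_{j}\leq cx_{l}$, which we view as arcs $j\to l$ of weight $c$. Their greatest solution below $\bm{u}$ has $x_{j}=\zero$ if $j$ reaches a cycle of weight below $\one$. Otherwise, $x_{j}$ is the least product of $u_{l}$ and the weight of an elementary path from $j$ to $l$, over all $l$. The sum of these $n^{m}$ vectors is the greatest solution of \eqref{I-two}.

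A \emph{selection} is a map $\sigma\colon I\to J$, where $I\subseteq[m]$ and $J\subseteq[n]$, such that $a_{i\sigma(i)}\neq\zero$ for all $i\in I$. The matrix $\bm{A}_{\sigma}$ keeps these entries of $\bm{A}$ and has zeros elsewhere. A \emph{cycle} of $\sigma$ is a sequence $\gamma=(i_{1},\ldots,i_{r})$ of $r\geq1$ distinct elements of $I$. With $i_{r+1}=i_{1}$, its weight is
$$
w_{\sigma}(\gamma)
=
\bigotimes_{t=1}^{r}a_{i_{t}\sigma(i_{t})}^{-1}b_{i_{t+1}\sigma(i_{t})}.
$$
These are the cycle weights of $\bm{B}\bm{A}_{\sigma}^{-}$. The positive powers of this matrix have the same traces as those of $\bm{A}_{\sigma}^{-}\bm{B}$. Hence $\Tr(\bm{A}_{\sigma}^{-}\bm{B})\leq\one$ if and only if no cycle of $\sigma$ has weight above $\one$.

The next statement is a form of the duality theorem for mean payoff games.

\begin{lemma}\label{L-dual}
The inequality $\bm{z}^{T}\bm{A}\leq\bm{z}^{T}\bm{B}$ has a nonzero solution if and only if every selection $[m]\to[n]$ has a cycle of weight at least $\one$.
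\end{lemma}
\begin{proof}
If $\bm{A}$ has a zero row, then both conditions hold. Otherwise, the inequality reads $\bm{z}\leq f(\bm{z})$, where $f_{i}(\bm{z})=\min\{a_{ij}^{-1}\bm{z}^{T}\bm{b}_{j}\mid a_{ij}\neq\zero\}$. By the Collatz--Wielandt property \cite[Lemma~2.8]{AGG}, it has no nonzero solution exactly when $f(\bm{v})\leq\mu\bm{v}$ for some regular $\bm{v}$ and some $\zero<\mu<\one$. This means that $\bm{v}^{T}\bm{B}\bm{A}_{\sigma}^{-}\leq\mu\bm{v}^{T}$ for some selection $\sigma$. By Lemma~\ref{L-star}, such $\bm{v}$ and $\mu$ exist if and only if all cycles of $\sigma$ have weight below $\one$.
\end{proof}

\section{Optimization Problem}\label{S-OP}

Let $\bm{A},\bm{B}\in\X^{m\times n}$, and let $[m]$ be partitioned into a set $E$ of objective rows and a set $F$ of constraint rows. We look for regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&(\bm{A}_{E}\bm{x})^{-}\bm{B}_{E}\bm{x},
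\\
&\text{subject to}
&&\bm{B}_{F}\bm{x}\leq\bm{A}_{F}\bm{x}.
\end{aligned}
\label{P-main}
\end{equation}

For a nonzero $\lambda\in\X$, let $\bm{A}(\lambda)$ be the matrix $\bm{A}$ with its rows in $E$ multiplied by $\lambda$. If $\bm{A}$ is row regular, then a regular $\bm{x}$ is feasible with objective value at most $\lambda$ exactly when $\bm{B}\bm{x}\leq\bm{A}(\lambda)\bm{x}$. For $I\subseteq[m]$, we consider the subsystem
\begin{equation}
\bm{B}_{I}\bm{x}\leq\bm{A}_{I}(\lambda)\bm{x},
\label{I-sub}
\end{equation}
and denote its greatest solution below a regular vector $\bm{u}$ by $\bm{g}_{I}=\bm{g}_{I}(\lambda,\bm{u})$.

Let $e(\gamma)$ be the number of elements of a cycle $\gamma$ that lie in $E$. For a selection $\sigma$, put $\theta(\sigma)=\top$ if some cycle with $e(\gamma)=0$ has weight above $\one$. Otherwise, put
$$
\theta(\sigma)=\bigoplus_{\gamma\colon e(\gamma)>0}w_{\sigma}(\gamma)^{1/e(\gamma)}.
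$$
Thus $\theta(\sigma)\leq\lambda$ means that $w_{\sigma}(\gamma)\leq\lambda^{e(\gamma)}$ for all cycles, or equivalently that $\Tr(\bm{A}_{\sigma}(\lambda)^{-}\bm{B})\leq\one$. Finally, with $\sigma$ ranging over selections, define
$$
\Theta(I,J)=\min_{\sigma\colon I\to J}\theta(\sigma),
\qquad
\Theta(I)=\Theta(I,[n]).
$$
This quantity is nondecreasing in $I$ and nonincreasing in $J$.

\subsection{Reduction to Few Rows and Columns}

We first solve a subsystem by going through its selections.

\begin{lemma}\label{L-sub}
For any nonzero $\lambda$ and regular $\bm{u}$, the following statements hold:
\begin{enumerate}
\item $\Theta(I,J)\leq\lambda$ if and only if \eqref{I-sub} has a solution $\bm{x}$ that vanishes outside $J$ and makes $\bm{A}_{I}\bm{x}$ regular.
\item If $\bm{A}$ is row regular, then $\bm{g}_{I}$ is regular if and only if $\Theta(I)\leq\lambda$. In that case,
$$
\bm{g}_{I}
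=
\bigoplus_{\substack{\sigma\colon I\to[n]\\ \theta(\sigma)\leq\lambda}}
\bigl(\bm{u}^{-}(\bm{A}_{\sigma}(\lambda)^{-}\bm{B})^{\ast}\bigr)^{-}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
For a selection $\sigma\colon I\to J$, consider the inequalities
\begin{equation}
\bm{B}_{i}\bm{x}\leq a_{i\sigma(i)}(\lambda)x_{\sigma(i)},
\qquad i\in I.
\label{I-sigma}
\end{equation}
They imply \eqref{I-sub}, and are equivalent to $\bm{A}_{\sigma}(\lambda)^{-}\bm{B}\bm{x}\leq\bm{x}$. If $\theta(\sigma)\leq\lambda$, then by Lemma~\ref{L-star} their greatest solution below $\bm{u}$ is the regular vector $\bm{x}_{\sigma}=(\bm{u}^{-}(\bm{A}_{\sigma}(\lambda)^{-}\bm{B})^{\ast})^{-}$. Setting its components outside $J$ to $\zero$ preserves \eqref{I-sigma} and leaves $\bm{A}_{I}\bm{x}$ regular.

Conversely, let $\bm{x}$ be as in the first statement, and let $\sigma(i)$ index a greatest term of $\bm{A}_{i}\bm{x}$. Then $\sigma\colon I\to J$ is a selection, all $x_{\sigma(i)}$ are nonzero, and \eqref{I-sigma} holds. We multiply the inequalities
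$$
b_{i_{t+1}\sigma(i_{t})}x_{\sigma(i_{t})}
\leq
a_{i_{t+1}\sigma(i_{t+1})}(\lambda)x_{\sigma(i_{t+1})}
$$
around a cycle and obtain $w_{\sigma}(\gamma)\leq\lambda^{e(\gamma)}$. Hence $\theta(\sigma)\leq\lambda$, which proves the first statement.

Every $\bm{x}_{\sigma}$ with $\theta(\sigma)\leq\lambda$ is regular and lies below $\bm{g}_{I}$. If $\bm{g}_{I}$ is regular and $\bm{A}$ is row regular, then the preceding paragraph applies to $\bm{x}=\bm{g}_{I}$ and gives such a $\sigma$ with $\bm{g}_{I}\leq\bm{x}_{\sigma}$. This proves the second statement.
\end{proof}

The following lemma is the key step. It shows that only small subsystems are needed.

\begin{lemma}\label{L-rows}
For any $\bm{A}$, $\bm{B}$, nonzero $\lambda$ and regular $\bm{u}$, every set $G\subseteq[m]$ has a subset $I$, independent in $\bm{B}$, such that $\bm{g}_{I}=\bm{g}_{G}$. If $\bm{A}$ is row regular, then
\begin{equation}
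\Theta(G)=\max\{\Theta(I)\mid I\subseteq G\text{ is independent in }\bm{B}\}.
\label{E-Helly}
\end{equation}
\end{lemma}
\begin{proof}
Take an inclusion-minimal $I\subseteq G$ with $\bm{g}_{I}=\bm{g}_{G}$, and suppose that $\rk\bm{B}_{I}<|I|$. For $l\in I$, put $\bm{x}_{l}=\bm{g}_{I\setminus\{l\}}$. By Lemma~\ref{L-rank}, the matrix with the columns $\bm{B}_{I}\bm{x}_{l}$ has rank below $|I|$. Hence there are scalars $c_{l}$, the greatest of which is $\one$, such that any one term can be deleted from $\bigoplus_{l}c_{l}\bm{B}_{I}\bm{x}_{l}$.

Consider the vector $\bm{x}=\bigoplus_{l}c_{l}\bm{x}_{l}\leq\bm{u}$, and fix $i\in I$. Each $\bm{x}_{l}$ with $l\neq i$ satisfies the inequality in row $i$. Therefore,
$$
\bm{B}_{i}\bm{x}
=
\bigoplus_{l\neq i}c_{l}\bm{B}_{i}\bm{x}_{l}
\leq
\bigoplus_{l\neq i}c_{l}\bm{A}_{i}(\lambda)\bm{x}_{l}
\leq
\bm{A}_{i}(\lambda)\bm{x}.
$$
It follows that $\bm{x}\leq\bm{g}_{I}$. For an index $l$ with $c_{l}=\one$, we get $\bm{g}_{I}\leq\bm{x}_{l}\leq\bm{x}\leq\bm{g}_{I}$, which contradicts the minimality of $I$.

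The right side of \eqref{E-Helly} is at most $\Theta(G)$. If it were smaller, we could choose a nonzero $\lambda<\Theta(G)$ that is not below it. By Lemma~\ref{L-sub}, the vector $\bm{g}_{I}$ would then be regular for every independent $I\subseteq G$, while $\bm{g}_{G}$ would not be. This contradicts the first claim.
\end{proof}

The rank of $\bm{A}$ controls the columns, by an argument of Carath\'eodory type.

\begin{lemma}\label{L-cols}
Every sum $\bigoplus_{j\in J}\bm{a}_{j}x_{j}$ is equal to the sum of at most $\rk\bm{A}$ of its terms. Every set $J\subseteq[n]$ has a subset $J'$ with $|J'|\leq\rk\bm{A}$ and $\Theta([m],J')=\Theta([m],J)$.
\end{lemma}
\begin{proof}
Take a minimal set of terms with the same sum. Each of these terms is nonzero and strictly greater than the others in some row. These rows are distinct. Multiplying the strict inequalities shows that the corresponding square submatrix of $\bm{A}$ is nonsingular, which proves the first claim.

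If $\Theta([m],J)\leq\lambda$, take $\bm{x}$ from the first statement of Lemma~\ref{L-sub}. We can set all but at most $\rk\bm{A}$ of its components to $\zero$ without changing $\bm{A}\bm{x}$ or increasing $\bm{B}\bm{x}$. Thus $\Theta([m],J')\leq\lambda$ for some $J'\subseteq J$ of the required size. Since this holds for every nonzero $\lambda\geq\Theta([m],J)$, the second claim follows.
\end{proof}

\subsection{Explicit Solution}

We can now give a complete solution of the problem.

\begin{theorem}\label{T-main}
Let $\bm{A}$ be row regular and $\bm{B}$ have tropical rank $k$. Let $\mathcal{I}$ be the family of all $k$-element subsets of $[m]$, or any other family of subsets such that each independent set of rows of $\bm{B}$ lies in one of its members. Denote
\begin{equation}
\Delta=\bigoplus_{I\in\mathcal{I}}\ \min_{\sigma\colon I\to[n]}\theta(\sigma).
\label{E-Delta}
\end{equation}

If $\Delta=\top$, then problem \eqref{P-main} has no regular feasible vector. Otherwise, the infimum in the problem is $\Delta$. If $\zero<\Delta<\top$, then it is attained, and all regular solutions are given by
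\begin{equation}
\bm{x}
=
\Biggl(\bigoplus_{I\in\mathcal{I}}
\Biggl(\bigoplus_{\substack{\sigma\colon I\to[n]\\ \theta(\sigma)\leq\Delta}}
\bigl(\bm{u}^{-}(\bm{A}_{\sigma}(\Delta)^{-}\bm{B})^{\ast}\bigr)^{-}
\Biggr)^{-}\Biggr)^{-},
\label{E-x}
\end{equation}
where $\bm{u}$ is any regular vector. The vector \eqref{E-x} is the greatest solution below $\bm{u}$.
\end{theorem}
\begin{proof}
By \eqref{E-Helly} and the monotonicity of $\Theta$, we have $\Delta=\Theta([m])$. Any regular solution of $\bm{B}\bm{x}\leq\bm{A}(\lambda)\bm{x}$ can be scaled to lie below $\bm{u}$. So, by Lemma~\ref{L-sub}, such a solution exists for a nonzero $\lambda$ exactly when $\lambda\geq\Delta$. This proves the claims about feasibility and the infimum.

Let $\zero<\Delta<\top$ and take $\lambda=\Delta$. The regular vector $\bm{g}_{[m]}$ is the greatest minimizer below $\bm{u}$. Every minimizer has this form, since it can itself be taken as $\bm{u}$.

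We have $\bm{g}_{[m]}\leq\bm{g}_{I}$ for all $I$. By Lemma~\ref{L-rows}, equality holds for some independent set, and hence for any member of $\mathcal{I}$ that contains this set. Thus $\bm{g}_{[m]}^{-}=\bigoplus_{I\in\mathcal{I}}\bm{g}_{I}^{-}$. Substitution of $\bm{g}_{I}$ from Lemma~\ref{L-sub} gives \eqref{E-x}.
\end{proof}

We examine three particular cases. First, let $F=\emptyset$ and $\bm{B}=\bm{p}\bm{h}^{-}$, with $\bm{p}$ nonzero and $\bm{h}$ regular. This is the problem in \eqref{E-source}, with $\bm{h}^{-}$ in place of the row vector $\bm{q}^{-}\bm{B}$. Here $k=1$, and the selection $i\mapsto j$ has $\theta=p_{i}(a_{ij}h_{j})^{-1}$. Formula \eqref{E-Delta} becomes $\Delta=(\bm{A}\bm{h})^{-}\bm{p}$. Since $\bm{B}\bm{h}=\bm{p}\leq\Delta\bm{A}\bm{h}$, the choice $\bm{u}=\alpha\bm{h}$ returns $\bm{x}=\alpha\bm{h}$. No roots occur, and so the main theorem of \cite{K13} follows in its full generality.

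Second, let $F=\emptyset$, $m\geq2$ and $\rk\bm{B}\leq2$. Then
\begin{equation}
\Delta
=
\bigoplus_{i<l}\
\min_{j,r\colon a_{ij}a_{lr}\neq\zero}
\Bigl(a_{ij}^{-1}b_{ij}\oplus a_{lr}^{-1}b_{lr}\oplus
\bigl(a_{ij}^{-1}a_{lr}^{-1}b_{lj}b_{ir}\bigr)^{1/2}\Bigr).
\label{E-rank2}
\end{equation}

Third, the condition on the rank can be moved to the other matrix.

\begin{corollary}
Let $\bm{A}$ be row regular of tropical rank $k$, and let $\bm{B}$ be arbitrary. Then
$$
\Delta=\min_{|J|=k}\ \bigoplus_{|I|=k}\ \min_{\sigma\colon I\to J}\theta(\sigma).
$$
\end{corollary}
\begin{proof}
Lemma~\ref{L-cols} gives $\Delta=\min_{|J|=k}\Theta([m],J)$. The columns $J$ of $\bm{B}$ have rank at most $k$, and so $\Theta([m],J)=\bigoplus_{|I|=k}\Theta(I,J)$ by \eqref{E-Helly}. If a row of $\bm{A}$ vanishes on $J$, this equality still holds, with both sides equal to $\top$.
\end{proof}

The condition on $\mathcal{I}$ cannot be weakened for any matrix $\bm{B}$.

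\begin{theorem}\label{T-sharp}
Let $F=\emptyset$, and fix $\bm{B}$ and a nonempty family $\mathcal{I}$. If some independent set of rows of $\bm{B}$ lies in no member of $\mathcal{I}$, then there is a row regular $\bm{A}$ for which \eqref{E-Delta} is strictly less than the minimum in \eqref{P-main}. In particular, $\rk\bm{B}$ is the least $k$ such that the $k$-element sets give the optimal value for all row regular $\bm{A}$.
\end{theorem}
\begin{proof}
Renumber the rows and columns so that the set in question is $[r]$, and the identity is the unique maximizing permutation of the leading block of order $r$. The $r\times r$ matrix with zero diagonal and off-diagonal entries $b_{ii}^{-1}b_{ij}$ has all cycle weights below $\one$. We apply Lemma~\ref{L-star} to its multiple by a suitable scalar above $\one$. This gives a regular vector $\bm{d}$ with $b_{ij}d_{j}<b_{ii}d_{i}$ for all distinct $i,j\in[r]$.

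Let $\nu$ be the cyclic permutation $(1\,2\,\ldots\,r)$. For $i\in[r]$, let the only nonzero entry in row $i$ of $\bm{A}$ be $a_{i\nu(i)}=b_{ii}d_{i}d_{\nu(i)}^{-1}$. A cycle inside $[r]$ then has weight
$$
\bigotimes_{t}
\bigl(b_{i_{t+1}i_{t+1}}d_{i_{t+1}}\bigr)^{-1}
b_{i_{t+1}\nu(i_{t})}d_{\nu(i_{t})}
\leq\one.
$$
Equality holds exactly when $i_{t+1}=\nu(i_{t})$ for all $t$, that is, for the cycle $(1,\ldots,r)$ and its rotations.

Fill the remaining rows of $\bm{A}$ with a scalar so large that, for every selection, each cycle through one of these rows has weight below $\one$. Then $\Theta(I)=\one$ if $I\supseteq[r]$, and $\Theta(I)<\one$ otherwise. The minimum is $\Theta([m])=\one$, whereas \eqref{E-Delta} is below $\one$.
\end{proof}

\subsection{Solution in Linear Time}

Formulae \eqref{E-Delta} and \eqref{E-x} can be evaluated without going through their terms. We assign unit cost to semifield operations, including inverses, roots and comparisons, and to rational arithmetic and random choices.

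\begin{theorem}\label{T-time}
Let $m,n\geq2$ and $\bm{A}$ be row regular. Suppose that a specified one of the matrices $\bm{A}$ and $\bm{B}$ has tropical rank at most a given $k\geq2$. Then a randomized algorithm, whose output is always correct, finds $\Delta$ and, if $\zero<\Delta<\top$, the vector \eqref{E-x} for a given $\bm{u}$. The expected number of operations is
$$
O(kmn)+k^{O(1)}(m\log n+n\log m)+2^{k^{O(1)}}\log m\log n,
$$
which is $O(mn)$ for fixed $k$.
\end{theorem}

We use Clarkson's method in the following form.

\begin{lemma}\label{L-Clarkson}
Let $N\geq2$ constraints be given on the elements of a partially ordered set $P$. Suppose that, for every set $G$ of constraints, there is a least element $s(G)$ that satisfies them, and that $s(G)=s(G')$ for some $G'\subseteq G$ with $|G'|\leq d$, where $d\geq2$.

Then the least element that satisfies all constraints is found with an expected number of $O(dN)+d^{O(1)}$ constraint tests and elementary steps, and of $d^{O(1)}\log N$ evaluations of $s$ on sets of size $O(d^{2})$.
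\end{lemma}
\begin{proof}
Let $V(G)$ be the set of constraints violated by $s(G)$. It is disjoint from $G$. If $G'\subseteq G$ and $G\cap V(G')=\emptyset$, then $s(G')=s(G)$ and so $V(G')=V(G)$. Thus $V$ is a violator space \cite{GMRS} of dimension at most $d$.

By \cite[Theorem~3.6]{BG}, the first stage of Clarkson's algorithm makes at most $d+1$ passes over all constraints. Each pass calls the second stage on a set of expected size $O(d\sqrt{N})$. By \cite[Theorem~3.12]{BG}, the second stage makes an expected number of $O(d\log N)$ passes over that set, each with one evaluation on $O(d^{2})$ constraints. It remains to note that $d^{O(1)}\sqrt{N}\log N=O(N)+d^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-time}]
We have two tasks: the \emph{value task} is to find $\Theta([m])$, and the \emph{vector task} is to find the greatest solution of a system \eqref{I-two}. We allow arbitrary matrices in both. If $\bm{A}$ has a zero row, the answer to the value task is $\top$. For each task, we reduce the number of rows when $\rk\bm{B}\leq k$, and the number of columns when $\rk\bm{A}\leq k$.

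To handle degenerate cases, we extend $\X$ to a semifield $\X'$. Its nonzero elements are the formal products $\omega^{a}c\,\varepsilon^{b}$, where $a,b$ are rational and $c\in\X$ is nonzero, ordered lexicographically by $(-a,c,b)$. Thus $\omega$ is below every nonzero element of $\X$, and $\varepsilon>\one$ is below every element of $\X$ that exceeds $\one$. An operation in $\X'$ has constant cost. On the elements with $a\geq0$, define $\st(\omega^{a}c\,\varepsilon^{b})$ to be $c$ if $a=0$ and $\zero$ if $a>0$, and put $\st(\zero)=\zero$. This map preserves sums and products.

\medskip
\emph{Step 1: vector task, $\rk\bm{B}\leq k$.}
Let $P$ consist of the vectors $\bm{x}\leq\bm{u}$ in the reversed order, and take the rows of $\bm{B}\bm{x}\leq\bm{A}\bm{x}$ as the constraints. By Lemma~\ref{L-rows}, we can apply Lemma~\ref{L-Clarkson} with $d=k$. An evaluation is a vector task with $O(k^{2})$ rows.

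\medskip
\emph{Step 2: vector task, $\rk\bm{A}\leq k$.}
Let $P$ consist of the vectors $\bm{t}\geq\omega\bm{1}$ in $(\X')^{m}$, in the usual order. Put $\xi_{j}(\bm{t})=(u_{j}^{-1}\oplus\bm{t}^{-}\bm{b}_{j})^{-1}$. This is the greatest scalar $\xi$ with $\xi\leq u_{j}$ and $\bm{b}_{j}\xi\leq\bm{t}$. To column $j$ we assign the constraint
$$
\varepsilon\bm{a}_{j}\xi_{j}(\bm{t})\leq\bm{t}.
$$

For $J\subseteq[n]$, let $\bm{x}^{J}$ be the greatest solution of
\begin{equation}
\bigoplus_{j\in J}\bm{b}_{j}x_{j}
\leq
\omega\bm{1}\oplus\varepsilon\bigoplus_{j\in J}\bm{a}_{j}x_{j},
\qquad
x_{j}\leq u_{j},\quad j\in J.
\label{I-pert}
\end{equation}
This is a vector task with $|J|+1$ columns, where an extra unknown bounded by $\one$ multiplies $\omega\bm{1}$. Let $\bm{t}=\bm{t}^{J}$ be the right side of the first inequality at $\bm{x}^{J}$. We show that $s(J)=\bm{t}^{J}$.

We have $x_{j}^{J}\leq\xi_{j}(\bm{t})$, and so the scalars $\xi_{j}(\bm{t})$ also solve \eqref{I-pert}. Hence $x_{j}^{J}=\xi_{j}(\bm{t})$, and $\bm{t}$ satisfies the constraints in $J$.

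Let $\bm{v}\in P$ also satisfy them, and suppose that $c=\bm{v}^{-}\bm{t}>\one$. Take $i$ with $t_{i}=cv_{i}$. Since $t_{i}>\omega$, we have $t_{i}=\varepsilon a_{ij}\xi_{j}(\bm{t})$ for some $j\in J$. Together with $v_{i}\geq\varepsilon a_{ij}\xi_{j}(\bm{v})$, this gives $\xi_{j}(\bm{t})\geq c\,\xi_{j}(\bm{v})$. In particular $\xi_{j}(\bm{v})<u_{j}$, and so $b_{lj}\xi_{j}(\bm{v})=v_{l}$ for some $l$. Then
$$
t_{l}\geq b_{lj}\xi_{j}(\bm{t})\geq cv_{l}\geq t_{l}.
$$
Therefore $t_{l}=cv_{l}$ and $t_{i}=\varepsilon a_{ij}b_{lj}^{-1}t_{l}$. We repeat the argument from $l$ until an index recurs. Multiplying the equalities around the resulting cycle shows that a positive power of $\varepsilon$ lies in $\X$, which is false. Thus $\bm{t}\leq\bm{v}$, as required.

By Lemma~\ref{L-cols}, the sum that defines $\bm{t}^{J}$ can be restricted to a set $J'\subseteq J$ with $|J'|\leq k$. The restriction of $\bm{x}^{J}$ then solves \eqref{I-pert} for $J'$, and so $\bm{t}^{J'}\geq\bm{t}^{J}$. The opposite inequality holds because $J'$ has fewer constraints. Hence Lemma~\ref{L-Clarkson} applies with $d=k$.

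From $\bm{t}^{[n]}$ we obtain $x_{j}^{[n]}=\xi_{j}(\bm{t}^{[n]})$. The vector $\st(\bm{x}^{[n]})$ solves \eqref{I-two}. Every solution of \eqref{I-two} solves \eqref{I-pert} with $J=[n]$, and so lies below $\st(\bm{x}^{[n]})$. This vector is therefore the answer.

\medskip
\emph{Step 3: value task, $\rk\bm{B}\leq k$.}
We may assume $\bm{A}$ to be row regular. Let $P$ consist of the pairs $(\lambda,\bm{x})$ over $\X'$ with $\lambda\geq\omega$ and $\bm{x}\leq\bm{1}$ regular. Order them by increasing $\lambda$ and, for equal $\lambda$, by the reversed order of $\bm{x}$. Constraint $i$ is $\bm{B}_{i}\bm{x}\leq\bm{A}_{i}(\lambda)\bm{x}$. Add to $P$ a last element that satisfies all constraints.

By Lemma~\ref{L-sub}, the element $s(G)$ is the last one if $\Theta(G)=\top$. Otherwise, it is $(\lambda,\bm{g}_{G}(\lambda,\bm{1}))$ with $\lambda=\omega\oplus\Theta(G)$. In particular, $s([m])$ determines the answer. By Lemma~\ref{L-rows}, at most $k$ rows of $G$ give the same value of $\Theta$, and at most $k$ more give the same vector. Hence we can take $d=2k$. An evaluation consists of a value task and a vector task with $O(k^{2})$ rows.

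\medskip
\emph{Step 4: value task, $\rk\bm{A}\leq k$.}
Replace $\bm{A}$ by $\bm{A}'=\varepsilon\bm{A}$, and mark the resulting quantities with a prime. Each cycle weight is multiplied by a negative power of $\varepsilon$. So no new weight equals $\one$, and a new weight exceeds $\one$ exactly when the old one does. It follows that $\Theta'([m])=\top$ if and only if $\Theta([m])=\top$, and that otherwise $\Theta([m])=\st\Theta'([m])$.

Let $P$ consist of the pairs $(\mu,\bm{z})$ over $\X'$ with $\zero<\mu\leq\omega^{-1}$ and $\bm{z}\leq\bm{1}$ nonzero. Order them by decreasing $\mu$ and, for equal $\mu$, by the reversed order of $\bm{z}$. Constraint $j$ is $\bm{z}^{T}\bm{a}'_{j}(\mu)\leq\bm{z}^{T}\bm{b}_{j}$. Again, add a last element that satisfies all constraints.

By Lemma~\ref{L-dual}, the constraints in $J$ can be met for a given $\mu$ if and only if every selection $[m]\to J$ has a cycle with $w'_{\sigma}(\gamma)\geq\mu^{e(\gamma)}$. As no weight equals $\one$, this means that $\Theta'([m],J)\geq\mu$. Thus $s(J)$ is the last element if $\Theta'([m],J)=\zero$. Otherwise, it consists of $\mu=\min\{\omega^{-1},\Theta'([m],J)\}$ and the greatest $\bm{z}\leq\bm{1}$ that meets the constraints in $J$. In particular, $s([n])$ determines the answer.

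By Lemma~\ref{L-cols}, at most $k$ columns of $J$ give the same $\mu$. The matrix $\bm{A}'(\mu)^{T}$ on the left of the transposed system has rank at most $k$. So, by Lemma~\ref{L-rows}, at most $k$ more columns give the same $\bm{z}$. Hence we can take $d=2k$. An evaluation consists of a value task with $O(k^{2})$ columns, and a vector task with $O(k^{2})$ rows and $m$ columns.

\medskip
\emph{Step 5: counting operations.}
A test costs $O(n)$ in Steps 1 and 3, and $O(m)$ in Steps 2 and 4. Suppose that $\rk\bm{B}\leq k$. Step 1 or 3 takes $O(kmn)+k^{O(1)}n$ operations, and generates $k^{O(1)}\log m$ tasks with one dimension $k^{O(1)}$ and the other $n$. In such a task, both matrices have rank $k^{O(1)}$. We apply the step that reduces its long dimension. This takes $k^{O(1)}n$ operations and generates $k^{O(1)}\log n$ \emph{small tasks}, in which both dimensions are $k^{O(1)}$.

A small task is solved in $2^{k^{O(1)}}$ operations, by the definition of $\Theta$ or by the enumeration described after \eqref{I-two}. The semifield is extended at most twice along the way. The case $\rk\bm{A}\leq k$ starts from Step 2 or 4 and gives the same counts with $m$ and $n$ interchanged.

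Finally, one value task gives $\Delta$, and one vector task for $\bm{A}(\Delta)$ gives \eqref{E-x}.
\end{proof}

For integer data, the exponential dependence on $k$ can be removed by using the polynomial algorithm for mean payoff games from the preprint \cite{Comin}. No other statement of the paper relies on that algorithm.

\begin{corollary}
Let $\X=\mathbb{R}_{\max,+}$, and let the finite entries of $\bm{A}$, $\bm{B}$, $\bm{u}$ be integers of at most $\ell$ bits. Then the factor $2^{k^{O(1)}}$ in Theorem~\ref{T-time} can be replaced by $(k\ell)^{O(1)}$.
\end{corollary}
\begin{proof}
A finite entry of a small task is a product of boundedly many factors. Each factor is an input entry, one of the adjoined elements $\omega^{\pm1}$ and $\varepsilon$, or a value of $\Theta$, which by \eqref{E-Helly} comes from a cycle of length $k^{O(1)}$. So the entries are lexicographically ordered rational tuples of bounded length, with $(k\ell)^{O(1)}$ bits.

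Scale the tuples so that the entries and all roots in the definition of $\theta$ are integral. Then read each tuple as the signed digits of an integer, in a sufficiently large base with $(k\ell)^{O(1)}$ bits. This encoding is additive. It is also injective and order-preserving on the path weights, cycle weights and roots that determine the answer. We thus get an integer task whose answer can be decoded.

The value, and each component of the greatest solution, is now infinite or an integer with $(k\ell)^{O(1)}$ bits, and is found by bisection. After homogenization, a bisection step asks whether a two-sided system has a solution in which prescribed components are finite. This is decided by solving a mean payoff game \cite[Theorem~3.2]{AGG}, which takes polynomial time \cite[Theorem~1]{Comin}.
\end{proof}

\section{Optimal Scheduling Problem}\label{S-OSP}

We return to problem \eqref{P-robust} and work in $\mathbb{R}_{\max,+}$.

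\subsection{Representation of Scheduling Problem}

Let $\bm{H}$ be the $n\times n$ matrix with $\zero$ on the diagonal and $\one$ elsewhere. Since $n\geq2$, the span of $\bm{y}=\bm{C}\bm{x}$ equals $\bigoplus_{i\neq l}y_{i}^{-1}y_{l}$. In scenario $t$, the term $y_{i}^{-1}y_{l}$ is greatest when row $i$ of $\bm{C}$ is taken from $\bm{L}_{t}$ and row $l$ from $\bm{U}_{t}$. Problem \eqref{P-robust} therefore becomes
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\bigoplus_{t=1}^{s}(\bm{L}_{t}\bm{x})^{-}\bm{H}\bm{U}_{t}\bm{x},
\\
&\text{subject to}
&&\bm{D}\bm{x}\leq\bm{x}.
\end{aligned}
\label{P-sched}
\end{equation}

The rows of a sum of $r$ matrices of the form $\bm{p}\bm{h}^{-}$ have at most $2^{r}$ different patterns of zeros. So $\bm{H}$ needs at least $\log_{2}n$ such summands. Its tropical rank, however, is at most two. Indeed, a square submatrix has at most one zero in each row and column. If its order is at least three, then at least two permutations avoid the zeros, and both have weight $\one$.

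\subsection{Solution to Scheduling Problem}

\begin{theorem}\label{T-sched}
Let all matrices $\bm{L}_{t}$ be row regular, and let $\Tr(\bm{D})\leq\one$. Put $F=\emptyset$ and
$$
\bm{A}=
\begin{pmatrix}\bm{L}_{1}\\ \vdots\\ \bm{L}_{s}\end{pmatrix}\bm{D}^{\ast},
\qquad
\bm{B}=
\begin{pmatrix}\bm{H}\bm{U}_{1}\\ \vdots\\ \bm{H}\bm{U}_{s}\end{pmatrix}\bm{D}^{\ast},
$$
and let $\mathcal{I}$ consist of the sets with two rows from each of the $s$ blocks.

Then the minimum in \eqref{P-sched} is given by \eqref{E-Delta}, and the optimal schedules are exactly the products of $\bm{D}^{\ast}$ with the vectors \eqref{E-x}. For fixed $s$, once $\bm{D}^{\ast}$, $\bm{A}$ and $\bm{B}$ are formed, the minimum and an optimal schedule are found in $O(n^{2})$ expected operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{L-star}, the feasible schedules are the vectors $\bm{D}^{\ast}\bm{v}$ with $\bm{v}$ regular. Substitution turns the objective function into $(\bm{A}\bm{v})^{-}\bm{B}\bm{v}$, where $\bm{A}$ is row regular. Its values are at least $\one$, and so $\zero<\Delta<\top$.

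By Lemma~\ref{L-rank}, each block of $\bm{B}$ has rank at most two. Any set of rows of a nonsingular matrix, taken with the columns assigned to them by the maximizing permutation, forms a nonsingular matrix. Hence an independent set has at most two rows in each block, and $\rk\bm{B}\leq2s$. Theorems~\ref{T-main} and~\ref{T-time} complete the proof.
\end{proof}

A product $\bm{H}\bm{U}_{t}$ is obtained from the two greatest entries in each column of $\bm{U}_{t}$. So, without start-start constraints, the whole computation takes $O(n^{2})$ expected operations, the same order as for exactly known lags.

\subsection{Numerical Example}

Take one scenario and no start-start constraints. As the lower bound we use the matrix from the example in \cite{K13}, and we allow the first two activities to be delayed:
$$
\bm{A}=\bm{L}=
\begin{pmatrix}4&0&\zero\\2&3&1\\1&1&3\end{pmatrix},
\quad
\bm{U}=
\begin{pmatrix}8&0&\zero\\2&4&1\\1&1&3\end{pmatrix},
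\quad
\bm{B}=\bm{H}\bm{U}=
\begin{pmatrix}2&4&3\\8&1&3\\8&4&1\end{pmatrix}.
$$

For each pair of rows, the minimum in \eqref{E-rank2} is attained at $j=i$ and $r=l$. In ordinary notation,
$$
\Theta(\{1,2\})=5/2,
\qquad
\Theta(\{1,3\})=2,
\qquad
\Theta(\{2,3\})=1/2,
$$
and so $\Delta=5/2$. For the pairs $\{1,2\}$ and $\{1,3\}$, only the diagonal selection has $\theta(\sigma)\leq5/2$. The optimal schedules are therefore the solutions of \eqref{I-sigma} with $\sigma(i)=i$ for all $i$, namely
$$
x_{2}=x_{1}+5/2,
\qquad
x_{1}+5/2\leq x_{3}\leq x_{1}+7/2.
$$

For comparison, the rank-one solution applied to $\bm{L}$ and to $\bm{U}$ gives the schedules $(-4,-3,-3)^{T}$ and $(-8,-4,-3)^{T}$. Both have worst-case span $4$.

\end{document}
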